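# Hybrid Synthetic Data under Greedy Pairing: The Exact Trade-off between Disclosure and Distribution Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid synthetic data are formed by pairing each record, in turn, with the nearest unused synthetic record and releasing a convex combination of the two. We ask which synthesizer is best for this operation. We first prove that the pairing has a unique deterministic large-sample limit, for every data density and every synthetic distribution. If the synthetic distribution is within total variation $V$ of the data distribution, then at least a fraction $1-V+V\log V$ of the records suffer interval disclosure. As the attack tolerance $\eta$ tends to zero, this frontier is sharp for every density, every dimension and every hybrid parameter $\alpha<1$. For $0<\alpha<1$, a multiscale synthesizer approaches the frontier while keeping the *released* distribution arbitrarily close to the original one. For uniform data on an interval and $\alpha\le 2/5$, the least possible error of the released distribution has exact order $(\log(1/\eta))^{-1/2}$.

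## 1. Introduction

A provider who shares microdata wants each published record to differ from its source, and wants the published table to have the right distribution. Hybrid data pursue both goals by moving each record part of the way toward a synthetic partner (Dandekar et al. 2002). Liu et al. (2026) make this operation the first stage of a two-stage synthesis strategy, and generate the responses by kernel ridge regression in the second. They measure privacy by location-based interval disclosure (LID) and distribution retention by total variation. Their analysis favors a synthesizer whose distribution is close to that of the data.

Their algorithm assigns partners greedily: each record takes the nearest synthetic record that is still free. Their privacy bound, however, is derived for a partner drawn independently of the record, and their prediction bound models the released distribution as a mixture. The greedy step changes both quantities. An accurate synthesizer supplies close partners, so records hardly move. An inaccurate one creates local shortages, which spread as displaced records take the partners of others.

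This raises a design question. *How much protection can the greedy hybrid operation deliver within given total variation budgets, and which synthesizer delivers it?*

### 1.1. Contributions

On the methodological side, we prove a law of large numbers for greedy pairing between two different distributions (Theorem 1). We use it to find the exact disclosure frontier (Theorem 2). We then determine, in one dimension, the sharp order of the distortion that protection forces on the release (Theorem 3).

For data providers, the frontier shows that the two natural fidelity requirements have very different prices. Fidelity of the *synthesizer* is expensive. In a large table, a synthesizer with error $0.05$ leaves at least 80% of the records disclosed, and a 5% disclosure budget requires an error above $0.7$. Tuning the hybrid parameter cannot change these numbers. Fidelity of the *release* costs nothing in the limit of small tolerance, provided the synthesizer is distorted on many scales.

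### 1.2. Organization

Section 2 formulates the problem and reviews related work. Section 3 constructs the multiscale synthesizer, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Problem Setting and Related Work

### 2.1. The hybrid operation and its disclosure risk

Let $x_1,\dots,x_n$ be i.i.d. from an absolutely continuous law $\rho$ on $\mathbb R^d$. A *synthesizer with law* $\rho^*$ produces points $s_1,\dots,s_n$ whose empirical measure converges weakly to $\rho^*$ in probability as $n\to\infty$. These points may depend on the data and on each other in any way, and $\rho^*$ need not have a density.

For $i=1,\dots,n$ in order, let $s_{\pi(i)}$ be an unused synthetic point nearest to $x_i$ in Euclidean distance, with ties broken arbitrarily. Given $\alpha\in[0,1)$, put $\beta=1-\alpha$ and release
$$z_i=\alpha x_i+\beta s_{\pi(i)}.$$
This is the hybrid operation in Algorithm 1 of Liu et al. (2026).

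**Definition 1 (LID; Liu et al. 2026).** For a tolerance $\eta>0$, $\mathrm{LID}_n(\eta)$ is the fraction of indices $i$ with $\min_{j\le d}|z_i^{(j)}-x_i^{(j)}|\le\eta$.

We write $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$ and
$$\Phi(V)=V\log\frac eV=\int_0^1\min\Big\{1,\frac V{1-t}\Big\}\,dt,\qquad \Phi(0)=0 .$$
The function $\Phi$ is continuous and increasing on $[0,1]$.

### 2.2. Problem setting

Theorem 1 will show that the release has a limiting law $\rho_\alpha$ and a limiting disclosure rate $\mathrm{LID}_\infty(\eta)$, both determined by $\rho$, $\rho^*$ and $\alpha$. The provider's problem is
$$U^*(V,W,\eta)=\inf_{\rho^*}\big\{\mathrm{LID}_\infty(\eta):\ \|\rho^*-\rho\|_{tv}\le V,\ \ \|\rho_\alpha-\rho\|_{tv}\le W\big\}. \tag{1}$$
The budget $V$ controls the quantity in the prediction bound of Liu et al. The budget $W$ controls what a data user sees. In particular, any bounded prediction error $g$ satisfies $\|g\|_{L^2(\rho)}^2\le\|g\|^2_{L^2(\rho_\alpha)}+W\|g\|_\infty^2$. Either constraint can be removed by setting its budget to $1$.

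### 2.3. Related work

Greedy pairing is known in statistics as nearest available matching (Rubin 1973). Sävje (2022) showed that local shortages make matching without replacement inconsistent, and computed the asymptotic bias of *optimal* matching.

In online matching, Balkanski et al. (2023) analyzed the greedy rule on the line. Yang and Yu (2026) found the order of its competitive ratio in every dimension when both samples are uniform on a cube. For arbitrary points in random order the ratio is at most $n$ (Caragiannis et al. 2016, Gairing and Klimm 2019), and this is nearly tight (Charikar et al. 2026). These works bound the total distance. Problem (1) requires the limiting joint law of a record and its partner when the two distributions differ.

In market design the rule is random serial dictatorship. With finitely many item types, Che and Kojima (2010) proved its asymptotic equivalence to the eating mechanism of Bogomolnaia and Moulin (2001). Azevedo and Leshno (2016) studied uniqueness of stable matchings with a continuum of students and finitely many schools. Greinecker and Kah (2021) proved existence with a continuum of types on both sides. Theorem 1 gives uniqueness and convergence for Euclidean preferences with a continuum of types on both sides.

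Several of our tools come from this literature. The compactness step follows Greinecker and Kah. The uniqueness proof starts from the classical lattice argument for stable matchings. Proposition 1 adapts the exchange argument of Caragiannis et al., and its logarithm has the same origin as the harmonic sum in the absent-minded passenger problem (Henze and Last 2019). To our knowledge, problem (1) has not been studied before.

A small LID excludes only one kind of attack. Other attacks on releases that pass distance checks, or that combine neighboring records, are given by Ganev and De Cristofaro (2023) and Lautraite et al. (2026).

## 3. Multiscale Synthesis

### 3.1. Exhaustions

After a fraction $t$ of the records have chosen, the free synthetic points fill out a closed set $K_t$, and the next record is paired with its nearest point in that set.

**Definition 2.** An *exhaustion* is a decreasing family $(K_t)_{0<t<1}$ of nonempty closed subsets of $\mathbb R^d$. Let $T\sim\mathcal U(0,1)$ and $X\sim\rho$ be independent. The *partner* generated by the exhaustion is $S=P_{K_T}X$, where $P_K$ is the nearest-point map.

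The nearest point is unique and equals $x-\frac12\nabla\operatorname{dist}^2(x,K)$ wherever this gradient exists. By Rademacher's theorem, $S$ is therefore a well-defined random variable.

### 3.2. The synthesis strategy

We design the exhaustion first and read off the synthesizer from it. The complement of $K_t$ is made as large as the budget $V$ permits. The width of its components changes from stage to stage, so that the distortions created at different times nearly cancel.

**Algorithm 1: Multiscale synthesis**

*Input:* a budget $V\in(0,1]$, a number of stages $m\ge1$ and a period $p>0$.

1. Set $t_j=j/m$, $N_j=2^{m-j}$ and $v(t)=\min\{1,V/(1-t)\}$, with $v(1)=1$. The only cell of stage $m$ is $(0,1)$.
2. For $j=m,\dots,1$, stage $j$ has $N_j$ disjoint open cells of length $v(t_j)/N_j$.
   - For $t\in[t_{j-1},t_j)$, let $O_t$ be the union of the open intervals of length $v(t)/N_j$ concentric with these cells.
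   - Bisect the components of $O_{t_{j-1}}$ to obtain the cells of stage $j-1$.
3. Put $C_t=[0,1]\setminus O_t$, $\mathbf e=(1,\dots,1)/\sqrt d$ and $K_t=\{x:\langle x,\mathbf e\rangle/p\in C_t+\mathbb Z\}$.

*Output:* $n$ independent copies of $P_{K_T}X$.

The sets $O_t$ increase with $t$ and have length $v(t)$, so $(K_t)$ is an exhaustion. The map $(t,x)\mapsto P_{K_t}x$ is continuous off a null set. Hence the draws of $X$ can be replaced by the output of any synthesizer with law $\rho$.

## 4. Theoretical Results

**Theorem 1 (Limit of greedy pairing).** *Let $\rho$ be absolutely continuous and let $\rho^*$ be any probability measure on $\mathbb R^d$. Some exhaustion generates a partner $S$ with law $\rho^*$, and any two such partners agree almost surely. For every synthesizer with law $\rho^*$,*
$$\gamma_n:=\frac1n\sum_{i=1}^n\delta_{(i/n,\;x_i,\;s_{\pi(i)})}\ \longrightarrow\ \operatorname{Law}(T,X,S)$$
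*weakly in probability.*

Accordingly, we define
$$\rho_\alpha=\operatorname{Law}(\alpha X+\beta S),\qquad \mathrm{LID}_\infty(\eta)=\mathbb P\big(\beta\min_j|X^{(j)}-S^{(j)}|\le\eta\big).$$
The empirical law of the release converges to $\rho_\alpha$. Moreover, $\mathrm{LID}_n(\eta)\to\mathrm{LID}_\infty(\eta)$ in probability for all but countably many $\eta$.

**Theorem 2 (Exact frontier).** *Let $\rho$ be any absolutely continuous law on $\mathbb R^d$.*

*(i) If $\|\rho^*-\rho\|_{tv}\le V\le1$, then for all $\alpha\in[0,1)$ and $\eta>0$,*
$$\mathrm{LID}_\infty(\eta)\ge1-\Phi(V)\qquad\text{and}\qquad\|\rho_\alpha-\rho\|_{tv}\le\Phi(V).$$

*(ii) For all $V,W\in(0,1]$,*
$$\lim_{\eta\downarrow0}U^*(V,W,\eta)=\begin{cases}1-\Phi(V),&0<\alpha<1,\\ 1-\Phi(\min\{V,W\}),&\alpha=0.\end{cases}$$

**Theorem 3 (Sharp cost of protection).** *Let $\rho$ be uniform on $[0,1]$ and let $0<\alpha\le2/5$. For every $\rho^*$ on $[0,1]$ and every $0<\eta\le1/e$,*
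$$\|\rho_\alpha-\rho\|_{tv}\ \ge\ \frac{(1-\mathrm{LID}_\infty(\eta))^2}{4000\sqrt{\log(1/\eta)}}. \tag{2}$$
*Moreover, fix $V\in(0,1]$ and $U\in(1-\Phi(V),1)$. Then, as $\eta\downarrow0$,*
$$\inf\big\{\|\rho_\alpha-\rho\|_{tv}:\ \rho^*\text{ on }[0,1],\ \|\rho^*-\rho\|_{tv}\le V,\ \mathrm{LID}_\infty(\eta)\le U\big\}\ \asymp\ \frac1{\sqrt{\log(1/\eta)}} .$$

The frontier also has a finite-sample form with no distributional assumptions.

**Proposition 1.** *Fix an original and a synthetic table of size $n$, and let $V\in[0,1]$. Suppose they admit a bijection whose pairs have total length at most $wn$ after at most $Vn$ pairs are discarded. If the records choose in uniformly random order, then*
$$\mathbb E\,\mathrm{LID}_n(\eta)\ge1-\Phi(V)-2\sqrt{\beta w/\eta}.$$

These results have three consequences for the design of hybrid releases.

- *A perfect synthesizer gives no protection in the limit.* If $\rho^*=\rho$, then $\mathrm{LID}_n(\eta)\to1$ for every $\eta>0$. For uniform data, the bound in Theorem 1 of Liu et al. (2026) is $O(d\eta/\beta)$, so it does not carry over from independent to greedy pairing. This does not contradict their experiments, which use about a thousand records and very small tolerances.

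- *The hybrid parameter removes the release constraint.* For $\alpha=0$, the budget $W$ restricts privacy as severely as $V$ does. For every $\alpha\in(0,1)$ it disappears from the frontier. A mixture model would predict $\|\rho_\alpha-\rho\|_{tv}=\beta\|\rho^*-\rho\|_{tv}$, but Algorithm 1 can make the ratio of these two errors arbitrarily small.

- *Slow convergence cannot be avoided.* Algorithm 1 uses on the order of $\log(1/\eta)$ scales and gains the square root of their number. In the setting of Theorem 3, no synthesizer achieves a better order.

## 5. Conclusions

In large samples, greedy pairing is projection onto a shrinking family of closed sets. This description gives a disclosure frontier that depends only on the synthesizer's total variation budget, together with a synthesizer that approaches it.

Two questions remain open. The upper bound in Theorem 3 extends to all dimensions, all $\alpha\in(0,1)$ and all densities with an integrable weak gradient (Appendix A.3), but we have proved the matching lower bound only in the stated setting. Also, Theorem 1 gives no rate, so we have not quantified the sample size at which Algorithm 1 comes close to the frontier.

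## Appendix A. Proofs

Throughout, $|A|$ is the Lebesgue measure of a set $A\subset\mathbb R$, and $\langle f,g\rangle=\int_0^1fg$ for functions $f,g$.

### A.1. The limit of greedy pairing

Given an exhaustion, let $\tau(s)=\sup\{t:s\in K_t\}$, with $\sup\emptyset=0$. The set $\{\tau\ge t\}=\bigcap_{u<t}K_u$ is closed and contains $K_t$. If the two sets differ, some rational open ball meets $K_u$ exactly when $u<t$. Each ball does this for at most one $t$, so the sets differ for only countably many $t$. We may therefore assume $K_t=\{\tau\ge t\}$, which changes $S$ only on a null event.

**Lemma 1.** *If two exhaustions generate partners $S_1,S_2$ with the same law $\rho^*$, then $S_1=S_2$ almost surely.*

**Proof.** Write $K^j_t=\{\tau_j\ge t\}$ and $A=\{\tau_1\ge\tau_2\}$. Let $S_0$ be the nearest point to $X$ in $K_T^1\cup K_T^2$. All three nearest points are almost surely unique.

If $S_0\in A$, then $S_0\in K_T^1$, so $S_0=S_1$. If $S_0\notin A$, then $S_0=S_2$. Thus
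$$\{S_0\in A\}\subset\{S_1\in A\},\qquad\{S_0\notin A\}\subset\{S_2\notin A\}.$$
The two larger events have probabilities $\rho^*(A)$ and $1-\rho^*(A)$. Both inclusions are therefore equalities up to null sets, and the three events $\{S_j\in A\}$ coincide almost surely. Call this event $\Omega$.

On $\Omega$ we have $S_1=S_0$. If also $S_1\ne S_2$, then $S_1\notin K_T^2$, and hence $\tau_2(S_1)<T\le\tau_2(S_2)$. But
$$\mathbb E[\tau_2(S_1);\Omega]=\int_A\tau_2\,d\rho^*=\mathbb E[\tau_2(S_2);\Omega].$$
So $S_1=S_2$ almost surely on $\Omega$. The same argument with $\tau_1$ applies on the complement. ∎

**Lemma 2.** *Suppose a subsequence of realizations of $\gamma_n$ converges weakly to a measure $\gamma$ whose $(t,x)$-marginal is $\mathcal U(0,1)\otimes\rho$. Put $\mu_t(B)=\gamma(T>t,\,S\in B)$ and $K_t=\operatorname{supp}\mu_t$. Then $(K_t)$ is an exhaustion, and $S=P_{K_T}X$ holds $\gamma$-almost surely.*

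**Proof.** The measures $\mu_t$ decrease and have mass $1-t$, so $(K_t)$ is an exhaustion.

By the greedy rule, the open set
$$\big\{\big((t,x,s),(t',x',s')\big):\ t<t',\ \|x-s'\|<\|x-s\|\big\}$$
is null for $\gamma_n\otimes\gamma_n$. By the portmanteau theorem it is null for $\gamma\otimes\gamma$. Hence, for $\gamma$-almost every $(t,x,s)$, the open ball with center $x$ and radius $\|x-s\|$ is $\mu_t$-null, and so it misses $K_t$.

It remains to show that $S\in K_T$. For a rational open ball $B$, let $t_B=\inf\{t\in[0,1]:\mu_t(B)=0\}$. Since $T$ has no atoms, $\gamma(S\in B,\,T\ge t_B)=0$. The event $\{S\notin K_T\}$ is covered by these countably many null events. ∎

**Proof of Theorem 1.** By the strong law applied to rational boxes, the $(t,x)$-marginal of $\gamma_n$ converges almost surely to $\mathcal U(0,1)\otimes\rho$. Every subsequence has a further subsequence along which the $s$-marginal converges almost surely to $\rho^*$. Along it, $(\gamma_n)$ is almost surely tight.

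By Lemma 2, each limit point is the law of $(T,X,S)$ for a partner $S$ with law $\rho^*$. Applying this to i.i.d. sampling from $\rho^*$ proves existence, with $K_t\subset\operatorname{supp}\rho^*$. Lemma 1 gives uniqueness. All limit points therefore coincide, and convergence in probability follows. ∎

### A.2. Bounds on the fraction of records that move

**Lemma 3.** *If $\|\rho^*-\rho\|_{tv}\le V\le 1$, then $\mathbb P(S\ne X)\le\Phi(V)$.*

**Proof.** Let $G_t=\mathbb R^d\setminus K_t$, and suppose $S\in G_t$. Since $S\in K_T$, we have $T<t$. Also $X\in G_t$, for otherwise $X\in K_t\subset K_T$ and $S=X\in K_t$. By independence,
$$\rho(G_t)-V\le\rho^*(G_t)\le t\,\rho(G_t).$$
Hence $\rho(G_t)\le\min\{1,V/(1-t)\}$, and $\mathbb P(S\ne X)=\int_0^1\rho(G_t)\,dt\le\Phi(V)$. ∎

**Proof of Proposition 1.** We maintain a reference bijection between the waiting records and the free synthetic points. Initially it is the given bijection, with the discarded pairs marked.

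Suppose the next record $x$ has reference partner $s$ and chooses $s'$, so that $\|x-s'\|\le\|x-s\|$. If it chooses its reference partner, delete that pair. Otherwise replace the pairs $(x,s)$ and $(x',s')$ by $(x',s)$, and mark the new pair if either old pair was marked. The number of marked pairs never increases.

Let $D_k$ be the total length of the unmarked pairs when $k$ records are waiting. Since $\|x'-s\|\le\|x'-s'\|+2\|x-s\|$, one step increases this total by at most $\|x-s\|$ if $(x,s)$ is unmarked. It does not increase the total if $(x,s)$ is marked. The next record is uniform among those waiting, so $\mathbb ED_{k-1}\le(1+1/k)\,\mathbb ED_k$. Therefore
$$\mathbb ED_k\le wn\,\frac{n+1}{k+1}\le\frac{wn^2}k .$$

Put $r=\eta/\beta$ and $u=k/n$. The next record escapes disclosure only if its reference pair is marked or has length greater than $r$. This has probability at most
$$\min\{1,V/u\}+\min\{1,w/(ru^2)\}.$$
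This expression is nonincreasing in $u$. Its average over $k$ is thus at most its integral over $(0,1)$, which is at most $\Phi(V)+2\sqrt{w/r}$. ∎

### A.3. Analysis of Algorithm 1

Let $X$ be uniform on $[0,1]$, and let $J\subset[0,1]$ be a component of the complement of a closed set $K\subset\mathbb R$. Write $J^\circ$ for the concentric interval of length $\beta|J|$. The map $x\mapsto\alpha x+\beta P_Kx$ compresses each half of $J$ toward its endpoint by the factor $\alpha$. It therefore changes the density by
$$h_J=\frac\beta\alpha\mathbf 1_J-\frac1\alpha\mathbf 1_{J^\circ}.$$
This function is orthogonal to affine functions. With $c_J$ the midpoint of $J$, direct integration gives
$$\int h_J^2=\frac\beta\alpha|J|,\qquad\int(x-c_J)^2h_J(x)\,dx=\frac{\beta(1+\beta)}{12}|J|^3. \tag{3}$$
The primitive $\int_0^xh_J$ vanishes off $J$ and has absolute value at most $\beta|J|/2$.

**Lemma 4.** *Let $\rho$ be uniform on $[0,1]$ and let $S=P_{C_T}X$, with $C_t$ as in Algorithm 1. Then:*

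*(a) $\|\operatorname{Law}(S)-\rho\|_{tv}=V$.*

*(b) $\mathbb P(|X-S|\le r)\le1-\Phi(V)+2^mr$ for all $r>0$.*

*(c) $\|\operatorname{Law}(\alpha X+\beta S)-\rho\|_{tv}\le\sqrt{\beta/(\alpha m)}$ for all $\alpha\in(0,1)$.*

**Proof.** (a) In stage $j$, while $t<1-V$, each component of $O_t$ has length $\lambda(t)=V/(N_j(1-t))$. Each of its endpoints $y(t)$ moves outward at speed $\lambda(t)/(2(1-t))$. The displaced records bring this endpoint mass at rate $\lambda(t)/2$, so they give $S$ density $1-t$ at $y(t)$. The point $y(t)$ belongs to $C_u$ exactly for $u\le t$, so the records with $S=X$ contribute density $t$ there.

Thus $\operatorname{Law}(S)\ge\rho$ on the set swept out by the endpoints. This set has length $\sum_j(v(t_j)-v(t_{j-1}))=1-V$, so the distance is at most $V$. Equality holds because $S$ avoids $O_0$, which has length $V$.

(b) We have $\mathbb P(S=X)=1-\int_0^1v(t)\,dt=1-\Phi(V)$. Each $O_t$ has at most $2^{m-1}$ components, so $\mathbb P(0<|X-S|\le r)\le2^mr$.

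(c) Let $h_t$ be the sum of $h_J$ over the components $J$ of $O_t$. The released density is $1+g$, where $g=\int_0^1h_t\,dt$. We claim that if $t$ is in stage $j$ and $u$ is in stage $k\le j$, then
$$|\langle h_t,h_u\rangle|\le\frac\beta\alpha\,2^{-(j-k)}.$$
For $k=j$, this follows from (3) and the Cauchy–Schwarz inequality. For $k<j$, the primitive of $h_u$ is bounded by $\beta/(2N_k)$ and vanishes at the endpoints of each component $J$ of $O_t$. Hence $|\langle h_J,h_u\rangle|\le\beta/(\alpha N_k)$. Summing over the $N_j$ components proves the claim.

It follows that
$$\|g\|_2^2\le\frac\beta{\alpha m^2}\sum_{j,k=1}^m2^{-|j-k|}\le\frac{3\beta}{\alpha m}.$$
The total variation distance is $\frac12\|g\|_1\le\frac12\|g\|_2$, which proves (c). ∎

Now let $\rho$ be any absolutely continuous law on $\mathbb R^d$. Write $X=X^\perp+p(k+\xi)\mathbf e$, with $X^\perp\perp\mathbf e$, $k\in\mathbb Z$ and $\xi\in[0,1)$. Let $\rho^{(p)}$ be the law obtained by replacing $\xi$ with an independent uniform variable, and set $\omega_p=\|\rho^{(p)}-\rho\|_{tv}$.

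This replacement averages the density over segments of length $p$. The averaging is an $L^1$ contraction, and it converges to the identity on continuous functions with compact support. Hence $\omega_p\to0$ as $p\to0$.

**Proposition 2.** *The synthesizer of Algorithm 1 satisfies*
$$\|\rho^*-\rho\|_{tv}\le V+2\omega_p,\qquad \mathrm{LID}_\infty(\eta)\le1-\Phi(V)+\frac{2^m\sqrt d\,\eta}{\beta p}+\omega_p .$$
*For $\alpha>0$ it also satisfies $\|\rho_\alpha-\rho\|_{tv}\le\sqrt{\beta/(\alpha m)}+2\omega_p$.*

**Proof.** By the uniqueness in Theorem 1, the limiting partner for this synthesizer is $P_{K_T}X$ itself. The projection keeps $X^\perp$ and $k$ in the representation above and replaces $\xi$ by $P_{C_T}\xi$. Every coordinate of the release therefore moves by $\beta p|\xi-P_{C_T}\xi|/\sqrt d$.

If $X$ has law $\rho^{(p)}$, Lemma 4 gives all three bounds with $\rho^{(p)}$ in place of $\rho$ and without the terms in $\omega_p$. Markov kernels contract total variation, so passing to $\rho$ changes each law involved by at most $\omega_p$. ∎

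If the density has an integrable weak gradient, the one-dimensional Poincaré inequality gives $\omega_p=O(p)$. Taking $p=\eta^{1/3}$ and $2^m\asymp\eta^{-1/3}$ then reaches the frontier within $O(\eta^{1/3})$, with release error $O((\log(1/\eta))^{-1/2})$.

### A.4. A lower bound for the release error

In this part, $\rho$ is uniform on $[0,1]$, $\rho^*$ is supported in $[0,1]$, $0<\alpha\le2/5$, and $L=\log(1/\eta)\ge1$. Put
$$\Delta=\|\rho_\alpha-\rho\|_{tv},\qquad M=1-\mathrm{LID}_\infty(\eta).$$
We construct a test function that detects displacement at every scale above $\eta$. We then make it bounded by a stopping argument of the kind used for martingales.

Choose the exhaustion with $K_t\subset[0,1]$. A *gap* at time $t$ is a bounded component of $\mathbb R\setminus K_t$. The *end gaps* are $[0,a_t)$ and $(1-b_t,1]$, where $a_t=\min K_t$ and $1-b_t=\max K_t$. Any two gaps, from any times, are nested or disjoint. A gap that meets an end gap is contained in it.

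On the left end gap $J$, the density changes by $h_J=\alpha^{-1}\mathbf 1_{(\beta a_t,a_t)}-\mathbf 1_{(0,a_t)}$. The right end gap is symmetric. For bounded Borel $\varphi$,
$$\int\varphi\,d(\rho_\alpha-\rho)=\int_0^1\sum_J\langle\varphi,h_J\rangle\,dt, \tag{4}$$
where $J$ runs over the gaps and end gaps at time $t$.

**Lemma 5.** *The quantity $B=\int_0^1(a_t+b_t)\,dt$ satisfies $B\le2.6\sqrt\Delta$.*

**Proof.** By compactness there is a point $c\in\bigcap_tK_t$. The function $\varphi(x)=-|x-c|$ is affine on every gap and has oscillation at most $1$ on $[0,1]$. Only the end gaps contribute to (4), and we obtain $\frac\beta2\int_0^1(a_t^2+b_t^2)\,dt\le\Delta$. Hence $B^2\le4\Delta/\beta\le20\Delta/3$. ∎

For $\ell>0$, an *$\ell$-block* is a component of the union of all gaps, from all times, of length less than $\ell$. A compact subinterval of a block is covered by finitely many such gaps, and hence by a single one. Each block is thus an increasing union of such gaps. This has three consequences:

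- An $\ell$-block has length at most $\ell$.
- An $\ell$-block lies in an $r$-block for every $r>\ell$.
- If $J$ is an end gap, or a gap with $|J|\ge\ell$, then each $\ell$-block is contained in $J$ or disjoint from it.

On each $\ell$-block $I=(a,b)$ with midpoint $c_I$, define
$$\varphi_\ell(x)=\frac{(x-c_I)^2-|I|^2/12}{\ell^2},\qquad\Psi_\ell(x)=\frac{(x-a)(x-c_I)(x-b)}{3\ell^2}.$$
Set both functions to zero off the blocks. Then $\varphi_\ell$ has mean zero on each $\ell$-block, and $\Psi_\ell(x)=\int_0^x\varphi_\ell$. The endpoints of the $\ell$-block containing $x$ are semicontinuous in $(x,\ell)$, so both functions are jointly measurable.

**Lemma 6.** *Write $y^-=\max\{-y,0\}$.*

*(a) For a gap $J$ and $\ell>|J|$ we have $\langle\varphi_\ell,h_J\rangle\ge0$, and $\int_{|J|}^\infty\langle\varphi_\ell,h_J\rangle\,\frac{d\ell}\ell\ge|J|/25$.*

*(b) For a gap $J$, $\int_0^{|J|}\langle\varphi_\ell,h_J\rangle^-\,\frac{d\ell}\ell\le|J|/30$.*

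*(c) For an end gap $J$, $\int_0^\infty\langle\varphi_\ell,h_J\rangle^-\,\frac{d\ell}\ell\le|J|/30$.*

*Parts (b) and (c) remain true if each $\varphi_\ell$ is replaced by zero on some of its blocks, in a jointly measurable way.*

**Proof.** (a) For $\ell>|J|$, the gap $J$ lies in a single $\ell$-block. By (3), $\langle\varphi_\ell,h_J\rangle=\beta(1+\beta)|J|^3/(12\ell^2)$. The integral equals $\beta(1+\beta)|J|/24$, which is at least $|J|/25$ because $\beta\ge3/5$.

(b) Let $x$ lie in an $\ell$-block $(a,b)$ with $b-x\le\kappa$. With $u=x-a$ and $w=b-x$,
$$\ell^2\Psi_\ell(x)=\frac{uw(w-u)}6\le\frac{w^3}{24}\le\frac{\kappa^3}{24}.$$
Maximizing the cubic over the whole block also gives $\ell^2|\Psi_\ell|\le(b-a)^3/(36\sqrt3)\le\ell^3/62$. Hence
$$\Psi_\ell(x)\le\psi_\kappa(\ell):=\min\Big\{\frac\ell{62},\frac{\kappa^3}{24\ell^2}\Big\}.$$
By symmetry, $-\Psi_\ell(x)\le\psi_\kappa(\ell)$ whenever $x-a\le\kappa$. Splitting the integral at $\ell=\sqrt2\,\kappa$ gives
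$$\int_0^\infty\psi_\kappa(\ell)\,\frac{d\ell}\ell\le\Big(\frac{\sqrt2}{62}+\frac1{96}\Big)\kappa<\frac\kappa{30}. \tag{5}$$

Now let $\ell\le|J|$, $J^\circ=(q_1,q_2)$ and $\kappa=\alpha|J|/2$. Every $\ell$-block that meets $J$ lies in $J$. So $\Psi_\ell$ vanishes at the endpoints of $J$, and the bounds above apply at $q_1$ and $q_2$:
$$\langle\varphi_\ell,h_J\rangle=\frac{\Psi_\ell(q_1)-\Psi_\ell(q_2)}\alpha\ge-\frac2\alpha\psi_\kappa(\ell).$$
Together with (5), this proves (b).

(c) For the left end gap and every $\ell$, the same reasoning gives
$$\langle\varphi_\ell,h_J\rangle=-\Psi_\ell(\beta a_t)/\alpha\ge-\psi_{\alpha a_t}(\ell)/\alpha,$$
and (5) applies. The right end gap is symmetric.

Finally, deleting a block replaces $\Psi_\ell$ by zero on that block and leaves it unchanged elsewhere. The bounds used in (b) and (c) are preserved. ∎

**Lemma 7.** *For every $\Lambda>0$ there are an open set $E$ with $|E|\le\sqrt L/\Lambda$ and a Borel function $\varphi$ with $|\varphi|\le\Lambda+1$ such that:*

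- *$\langle\varphi,h_J\rangle\ge|J|/150$ for every gap $J\not\subset E$ with $|J|\ge\eta$;*
- *$\langle\varphi,h_J\rangle\ge0$ for every other gap;*
- *$\langle\varphi,h_J\rangle\ge-|J|/30$ for every end gap.*

**Proof.** We have $|\varphi_\ell|\le\frac16\min\{1,\ell^{-2}\}$, so $F_\ell=\int_\ell^\infty\varphi_r\,\frac{dr}r$ is well defined. Inside an $r$-block, $|\varphi_r'|\le1/r$. For $r>\ell$, the function $\varphi_r$ therefore oscillates by at most $\ell/r$ on each $\ell$-block.

Consequently $F_\ell$ oscillates by at most $1$ on each $\ell$-block. Since $\varphi_\ell$ has mean zero on these blocks, we also get $|\langle\varphi_\ell,\varphi_r\rangle|\le(\ell/r)\|\varphi_\ell\|_1$. Integrating this bound gives
$$\|F_\eta\|_2^2\le2\int_\eta^\infty\|\varphi_\ell\|_1\frac{d\ell}\ell\le\frac{L+1/2}3\le L .$$

Let $E$ be the union of all blocks on which the average of $F_\eta$ exceeds $\Lambda$ in absolute value. Blocks are nested or disjoint, so any compact subset of $E$ is covered by finitely many disjoint blocks of this kind. Hence $|E|\le\|F_\eta\|_1/\Lambda\le\sqrt L/\Lambda$.

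Delete every block contained in $E$. Let $\tilde\varphi_\ell$ equal $\varphi_\ell$ on the retained $\ell$-blocks and zero elsewhere, and put
$$\varphi=\int_\eta^\infty\tilde\varphi_\ell\,\frac{d\ell}\ell .$$
The pairs $(x,\ell)$ with a retained block form the open set $\bigcup_{J}J\times(|J|,\infty)$, where $J$ runs over the gaps not contained in $E$. So $\varphi$ is Borel.

Suppose $x$ lies in a retained $\ell$-block $I$ with $\ell\ge\eta$. Finer scales have mean zero on $I$, so $F_\ell$ and $F_\eta$ have the same average there. This average is at most $\Lambda$ in absolute value, and hence $|F_\ell(x)|\le\Lambda+1$. All larger blocks containing $x$ are retained too. Thus $\varphi(x)$ is either zero or a limit of such values $F_\ell(x)$, which proves $|\varphi|\le\Lambda+1$.

If a gap $J$ has $J\not\subset E$ and $|J|\ge\eta$, then every block containing $J$ is retained. Parts (a) and (b) of Lemma 6 give $\langle\varphi,h_J\rangle\ge|J|/25-|J|/30=|J|/150$. For any other gap, only the scales $\ell>|J|$ contribute, and their contributions are nonnegative. The bound for end gaps follows from Lemma 6(c). ∎

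### A.5. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** On the event $S=X$, the released point equals $X$. Both claims in (i) therefore follow from Lemma 3.

The lower bounds in (ii) follow from (i), using $\rho_0=\rho^*$ when $\alpha=0$. For the upper bound with $\alpha>0$, fix $V'\in(0,V)$. Choose $m$ with $\sqrt{\beta/(\alpha m)}\le W/2$ and $p$ with $2\omega_p\le\min\{V-V',W/2\}$. By Proposition 2, Algorithm 1 with input $(V',m,p)$ is feasible for (1), and
$$\limsup_{\eta\downarrow0}U^*(V,W,\eta)\le1-\Phi(V')+\frac{V-V'}2 .$$
Now let $V'\uparrow V$. For $\alpha=0$, replace $V$ by $\min\{V,W\}$, take $m=1$, and use only the first two bounds of Proposition 2. ∎

**Proof of Theorem 3.** A record that moves by more than $\eta$ lies in an end gap or in a gap of length at least $\eta$. At each time, the gaps contained in $E$ have total length at most $|E|$. Inserting the function of Lemma 7 into (4) therefore gives
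$$2(\Lambda+1)\Delta\ \ge\ \frac{M-B-\sqrt L/\Lambda}{150}-\frac B{30}.$$
Equivalently, $M\le6B+300\Delta+300\Lambda\Delta+\sqrt L/\Lambda$. Taking the infimum over $\Lambda>0$ and using Lemma 5, we obtain
$$M\le16\sqrt\Delta+300\Delta+35\big(\Delta\sqrt L\big)^{1/2}.$$
If $\Delta\ge1/4000$, then (2) holds because $M\le1\le L$. Otherwise $300\Delta\le5\sqrt\Delta$, so $M\le56(\Delta\sqrt L)^{1/2}$. This also gives (2).

The lower bound on the infimum follows from (2), since $M\ge1-U$. For the upper bound, use the exhaustion $(C_t)$ with $m=\lfloor\frac12\log_2(1/\eta)\rfloor$, and let $\rho^*$ be the law of its partner. By Theorem 1 and Lemma 4, $\rho^*$ is supported in $[0,1]$, meets the budget $V$, and satisfies
$$\mathrm{LID}_\infty(\eta)\le1-\Phi(V)+\sqrt\eta/\beta\le U$$
for all small $\eta$. Its release error is at most $\sqrt{\beta/(\alpha m)}=O((\log(1/\eta))^{-1/2})$. ∎
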